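\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newdefinition{defn}{Definition}
\newdefinition{thm}{Theorem}
\newdefinition{cor}{Corollary}
\newdefinition{exmp}{Example}
\newproof{pf}{Proof}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\begin{frontmatter}
\title{A short proof of exponential stability for linear difference equations
satisfying a matrix inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damak, Di Loreto, Lombardi and Andrieu gave a matrix inequality under which a
linear continuous-time difference equation with finitely many constant delays is
exponentially stable, both in the $L_2$-norm and pointwise. Their proof of the
pointwise statement rests on an inversion theorem in a convolution algebra. We
derive both statements from one scalar inequality. Its integral gives the $L_2$
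estimate, with the original constant. Its sum over a finite set of times gives the
pointwise estimate, with an explicit polynomial factor in place of the original
loss in the decay rate.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

This note deals with the difference equation in continuous time
\begin{equation}\label{sys}
x(t)=\sum_{k=1}^{N}A_k\,x(t-r_k),\qquad t\geq 0,
\end{equation}
with state $x(t)\in\mathbb{R}^n$, real $n\times n$ matrices $A_k$, and constant
delays $0<r_1<\dots<r_N$. No arithmetic relation between the delays is assumed.

Such equations describe transport on networks and the difference part of neutral
systems. Their spectral theory is classical \cite{henry,avellarhale,halelunel}.
Carvalho \cite{carvalho} used quadratic functionals to obtain a matrix inequality
which ensures $L_2$-asymptotic stability. Damak, Di Loreto, Lombardi and Andrieu
\cite{damak} (see also \cite{damak2014}) introduced a rate $\mu>0$ into this
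inequality. Their main result has two parts: the inequality implies decay at rate
$\mu$ in the $L_2$-norm \cite[Theorem~6]{damak}, and pointwise decay at every rate
smaller than $\mu$ \cite[Corollary~2]{damak}. The second part is the harder one,
since \eqref{sys} has no smoothing effect and an integral norm does not control
the value at a point. It is obtained in \cite{damak} through the frequency domain.
It can also be deduced from later theorems which compare stability in different
$L_p$-norms \cite{cms,bflp}.

We give a direct proof of both parts, under the same hypothesis and without using
any of these results. The matrix inequality yields a scalar inequality along
solutions. We sum it over the nonnegative times of the form $t-\sum_k m_kr_k$, with
integers $m_k\geq0$. After cancellation, only the value at time $t$ and
polynomially many values of the initial function remain. The resulting bound is
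explicit, and it has the full rate $\mu$ when the delays are commensurate. The
argument needs constant delays, so the results of \cite{damak} on time-varying
delays are not considered here.

Section~\ref{sec2} contains an elementary count and the definitions.
Section~\ref{sec3} compares the earlier arguments with ours, and is not used in the
proofs. The main result is Theorem~\ref{main}, in Section~\ref{sec4}.
Section~\ref{sec5} applies the same proof to uncertain matrices.

The notation follows \cite{damak}. An initial function $\varphi$ is bounded and
continuous on $[-r_N,0[$, and $\|\varphi\|_c$ is the supremum of its Euclidean norm
$\|\varphi(\theta)\|$. The solution $x(t)=x(t,\varphi)$ equals $\varphi$ on
$[-r_N,0[$ and is built from \eqref{sys} in steps of length $r_1$. It is therefore
measurable and bounded on bounded intervals. We write
\[
\|x_t(\varphi)\|_{L_2}^2=\int_{t-r_N}^{t}\|x(s,\varphi)\|^2\,\mathrm{d}s .
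\]
For a real symmetric matrix $P$, the extreme eigenvalues are $\lmin(P)$ and
$\lmax(P)$, and $P>0$ (resp.\ $P\geq0$) means that $P$ is positive definite (resp.\
semidefinite). The Euclidean operator norm is $|||\cdot|||$. We set $r_0=0$ and
$\mathbb{N}=\{0,1,2,\dots\}$.

\section{Systems governed by difference equations}\label{sec2}

\subsection{Counting the discontinuity times}

The jumps of a solution can only occur in the set
\[
\mathcal{T}=\{m_1r_1+\dots+m_Nr_N \;:\; m_1,\dots,m_N\in\mathbb{N}\},
\]
which has finitely many points in each bounded interval. For $t\geq0$, let $\nu(t)$
be the number of points of $\mathcal{T}$ in $]t,t+r_N]$. Then
\begin{equation}\label{count}
\nu(t)\leq\prod_{k=1}^{N-1}\Bigl(1+\frac{t+r_N}{r_k}\Bigr).
\end{equation}
Indeed, such a point has $m_k\leq(t+r_N)/r_k$ for all $k$. Once
$m_1,\dots,m_{N-1}$ are chosen, at most one value of $m_N$ puts the sum in
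$]t,t+r_N]$.

\subsection{Stability}

\begin{defn}
We call \eqref{sys} exponentially stable if there are $C\geq0$ and $\gamma>0$ such
that $\|x(t,\varphi)\|\leq C\,\|\varphi\|_c\,\e^{-\gamma t}$ for all $\varphi$ and
all $t\geq0$. We call it $L_2$-exponentially stable if the same holds with
$\|x_t(\varphi)\|_{L_2}$ on the left.
\end{defn}

The definitions in \cite{damak} also ask for Lyapunov stability and for convergence
to zero. Both follow at once from these estimates.

\section{Earlier approaches to the pointwise estimate}\label{sec3}

\subsection{Spectral analysis}

The proof in \cite{damak} first deduces from the matrix inequality that
$\sum_k\e^{\mathrm{i}\theta_k}A_k$ has spectral radius less than one for all real
$\theta_k$. It then shows that $\det(I-\sum_k\e^{-zr_k}A_k)$ stays away from zero
for $\mathrm{Re}\,z\geq0$. A theorem of Wiener type \cite{desoer} provides a
summable convolution inverse, so that solutions are bounded. The reasoning is
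finally applied again to $\e^{(\mu-\epsilon)t}x(t)$. One may instead quote a general
spectral criterion \cite{henry,halelunel,braun}, whose proof then contains the
analytic work.

\subsection{Analysis in the time domain}

Chitour, Mazanti and Sigalotti \cite{cms} express $x(t)$ as a combination of
finitely many values of $\varphi$, with matrix coefficients. They compare the growth
of these coefficients with that of the solutions, and find that the exponential type
is the same in every $L_p$. Baratchart, Fueyo, Lebeau and Pomet \cite{bflp} give a
simpler proof that exponential stability does not depend on $p$. On this route, one
first proves decay for all square integrable initial functions with a
Lyapunov--Krasovskii functional. One then transfers the decay to the coefficients,
and from the coefficients to the pointwise values.

The set $\mathcal{T}$ and its polynomial growth already play a role in that
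approach. The splitting of a Lyapunov matrix into one part for each shift, followed
by a summation over lattice points, is also familiar from two-dimensional discrete
systems; see \cite{hinamoto} for conditions of this kind. Our contribution is to
apply such a summation directly to a solution of \eqref{sys}, on the set
$t-\mathcal{T}$. The pointwise estimate then needs no representation formula, no
bound on coefficients and no prior $L_2$ estimate.

\section{Exponential stability}\label{sec4}

\subsection{One delay}

The case $N=1$ is classical, and is stated in \cite[Theorem~4]{damak}. We recall it
because it shows the form of the general argument.

\begin{thm}\label{single}
The system $x(t)=A\,x(t-r)$ is exponentially stable if and only if
$\e^{-2\mu r}P-A^TPA\geq0$ for some $P>0$ and $\mu>0$. For any such $P$ and $\mu$,
\[
\|x(t,\varphi)\|\leq\sqrt{\frac{\lmax(P)}{\lmin(P)}}\;\|\varphi\|_c\,\e^{-\mu t},
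\qquad t\geq0 .
\]
\end{thm}

\begin{pf}
Under the matrix inequality, $q(s)=\e^{2\mu s}x^T(s)Px(s)$ satisfies
$q(s)\leq q(s-r)$ for $s\geq0$. Hence $q(t)$ is at most a value of $q$ on $[-r,0[$,
and so at most $\lmax(P)\|\varphi\|_c^2$. This gives the estimate.

Conversely, suppose that solutions decay at rate $\gamma$. Constant initial functions
show that $|||A^j|||=O(\e^{-\gamma rj})$. For $0<\mu<\gamma$, the series
$P=\sum_{j\geq0}\e^{2\mu rj}(A^j)^TA^j$ converges, with $P>0$ and
$P-\e^{2\mu r}A^TPA=I$.\hfill$\Box$
\end{pf}

\subsection{Several delays}

Given symmetric matrices $P_1,\dots,P_N$ and $\mu>0$, put $P_{N+1}=0$,
$Q_k=P_k-P_{k+1}$, $\mathcal{A}=[A_1\ \cdots\ A_N]$, and
\begin{equation}\label{lmi}
M_\mu=\mathrm{diag}\bigl(\e^{-2\mu r_1}Q_1,\dots,\e^{-2\mu r_N}Q_N\bigr)
-\mathcal{A}^TP_1\mathcal{A}.
\end{equation}
This is the block matrix $M_\mu$ of \cite{damak}. In the next statement, $i)$ is
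\cite[Theorem~6]{damak} and $iii)$ is \cite[Corollary~2]{damak}, while $ii)$ is a
more precise form of $iii)$.

\begin{thm}\label{main}
Suppose that $M_\mu\geq0$ for some $P_1,\dots,P_N>0$ and $\mu>0$. Then \eqref{sys}
is $L_2$-exponentially stable and exponentially stable. More precisely, the
following hold for all $\varphi$ and all $t\geq0$.
\begin{enumerate}
\item[$i)$] $\|x_t(\varphi)\|_{L_2}\leq\alpha\,\|\varphi\|_c\,\e^{-\mu t}$, where
$\displaystyle\alpha^2=\frac{\sum_{k=1}^N(r_k-r_{k-1})\lmax(P_k)}
{\lmin(P_N)\,\e^{-2\mu r_N}}$.
\item[$ii)$] $\displaystyle\|x(t,\varphi)\|\leq
\sqrt{\nu(t)\,\frac{\lmax(P_1)}{\lmin(P_1)}}\;\|\varphi\|_c\,\e^{-\mu t}$.
\item[$iii)$] For each $\epsilon\in\,]0,\mu[$, one has
$\|x(t,\varphi)\|\leq\kappa\,\|\varphi\|_c\,\e^{-(\mu-\epsilon)t}$, with a constant
$\kappa$ independent of $t$ and $\varphi$.
\end{enumerate}
\end{thm}

\begin{pf}
The $k$th diagonal block of $M_\mu$ gives $\e^{-2\mu r_k}Q_k\geq A_k^TP_1A_k\geq0$.
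Hence the functions
\[
q_k(s)=\e^{2\mu s}x^T(s)Q_kx(s),\qquad
q(s)=\sum_{k=1}^Nq_k(s)=\e^{2\mu s}x^T(s)P_1x(s)
\]
are nonnegative. For $s\geq0$, let $u$ be the column with blocks
$x(s-r_1),\dots,x(s-r_N)$. Since $\mathcal{A}u=x(s)$, the inequality
$\e^{2\mu s}u^TM_\mu u\geq0$ reads
\begin{equation}\label{key}
q(s)\leq\sum_{k=1}^Nq_k(s-r_k),\qquad s\geq0 .
\end{equation}

\emph{Proof of $i)$.} Integrate \eqref{key} over $[0,t]$ and cancel the common
parts. This gives
\[
\sum_{k=1}^N\int_{t-r_k}^{t}q_k(s)\,\mathrm{d}s
\leq\sum_{k=1}^N\int_{-r_k}^{0}q_k(s)\,\mathrm{d}s
=\sum_{k=1}^N\int_{-r_k}^{-r_{k-1}}\e^{2\mu s}\varphi^T(s)P_k\varphi(s)\,\mathrm{d}s,
\]
where we used $Q_k+\dots+Q_N=P_k$. The last term of the first sum is at least
$\lmin(P_N)\e^{2\mu(t-r_N)}\|x_t(\varphi)\|_{L_2}^2$. The right side is at most
$\sum_k(r_k-r_{k-1})\lmax(P_k)\|\varphi\|_c^2$. This proves $i)$.

\emph{Proof of $ii)$ and $iii)$.} Consider the disjoint finite sets
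\[
S=(t-\mathcal{T})\cap[0,t[,\qquad J=(t-\mathcal{T})\cap[-r_N,0[ .
\]
For each $k$, the shift $s\mapsto s-r_k$ maps $S\cup\{t\}$ injectively into
$S\cup J$. Summing \eqref{key} over $S\cup\{t\}$, and using $q_k\geq0$, we get
\begin{equation}\label{sum}
\sum_{s\in S\cup\{t\}}q(s)
\;\leq\;\sum_{k=1}^N\,\sum_{s\in S\cup J}q_k(s)
\;=\;\sum_{s\in S\cup J}q(s).
\end{equation}
The terms indexed by $S$ cancel. The set $J$ has $\nu(t)$ points, and $x=\varphi$
on it. Therefore
\[
\lmin(P_1)\,\e^{2\mu t}\|x(t)\|^2\leq q(t)\leq\sum_{s\in J}q(s)
\leq\nu(t)\,\lmax(P_1)\,\|\varphi\|_c^2,
\]
which is $ii)$. By \eqref{count}, $\nu(t)\e^{-2\epsilon t}$ is bounded for
$t\geq0$, and $iii)$ follows.\hfill$\Box$
\end{pf}

The proof of $i)$ is the Lyapunov--Krasovskii computation of \cite{carvalho,damak}
in integrated form, so that nothing has to be differentiated along a discontinuous
solution. The main simplification is \eqref{sum}. Together with \eqref{count}, it
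replaces Corollary~1 and the Appendix of \cite{damak}, as well as the inversion
theorem used there.

\begin{cor}\label{commensurate}
Under the hypothesis of Theorem~\ref{main}, suppose that all the delays are integer
multiples of some $h>0$. Then $iii)$ also holds with $\epsilon=0$ and
$\kappa^2=r_N\lmax(P_1)/(h\,\lmin(P_1))$.
\end{cor}

\begin{pf}
Here $\mathcal{T}\subset h\mathbb{N}$, so $\nu(t)\leq r_N/h$ in $ii)$.\hfill$\Box$
\end{pf}

The following example shows that the theorem covers systems for which a direct
induction with the triangle inequality gives no decay.

\begin{exmp}
Let $r_1=1$, $r_2=\sqrt2$, and
\[
A_1=\frac35\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
A_2=\frac35\begin{pmatrix}0&1\\0&-1\end{pmatrix}.
\]
Both matrices have spectral radius $3/5$. In any operator norm, the sum of their
norms is thus at least $6/5$. With $P_1=I$ and
$P_2=\mathrm{diag}(\frac1{10},\frac9{10})$, one finds
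\[
M_\mu=\mathrm{diag}\Bigl(\tfrac9{10}\e^{-2\mu}-\tfrac{18}{25},\;
\tfrac1{10}\e^{-2\mu},\;\tfrac1{10}\e^{-2\sqrt2\mu},\;
\tfrac9{10}\e^{-2\sqrt2\mu}-\tfrac{18}{25}\Bigr).
\]
This matrix is positive semidefinite for $\mu=\ln(5/4)/(2\sqrt2)\approx0.0789$.
Theorem~\ref{main} and \eqref{count} give
\[
\|x(t,\varphi)\|\leq\sqrt{1+\sqrt2+t}\;\|\varphi\|_c\,\e^{-\mu t},\qquad t\geq0 .
\]
\end{exmp}

\section{Robustness under parametric uncertainties}\label{sec5}

The proof of Theorem~\ref{main} uses the equation only through \eqref{key}. It
therefore applies to
\begin{equation}\label{unc}
x(t)=\sum_{k=1}^N\bigl(A_k+\Delta_k(t)\bigr)\,x(t-r_k),\qquad t\geq0,
\end{equation}
where each $\Delta_k$ is measurable and $|||\Delta_k(t)|||\leq\delta_k$ for all $t$.
Put
\[
b_{jp}=|||A_j|||\,\delta_p+\delta_j\,|||A_p|||+\delta_j\delta_p,\qquad
b_j=\sum_{p=1}^Nb_{jp}.
\]
The condition below, and the bound on the cross terms in its proof, come from
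\cite[Theorem~8]{damak}, where the $\Delta_k$ are constant.

\begin{thm}
Suppose that $M_\mu\geq\lmax(P_1)\,\mathrm{diag}(b_1I,\dots,b_NI)$ for some
$P_1,\dots,P_N>0$ and $\mu>0$. Then the solutions of \eqref{unc} satisfy $i)$, $ii)$
and $iii)$ of Theorem~\ref{main}, uniformly in $\Delta_1,\dots,\Delta_N$.
\end{thm}

\begin{pf}
Since $M_\mu\geq0$, we still have $Q_k\geq0$. Fix $s\geq0$, put
$B_k=A_k+\Delta_k(s)$, and let $u$ be the column with blocks $u_k=x(s-r_k)$. The
matrix $B_j^TP_1B_p-A_j^TP_1A_p$ has norm at most $\lmax(P_1)b_{jp}$. From
$b_{jp}=b_{pj}$ and $2\|u_j\|\|u_p\|\leq\|u_j\|^2+\|u_p\|^2$, we obtain
\[
x^T(s)P_1x(s)-u^T\mathcal{A}^TP_1\mathcal{A}u
\leq\lmax(P_1)\sum_{j=1}^Nb_j\|u_j\|^2\leq u^TM_\mu u .
\]
By \eqref{lmi}, multiplication by $\e^{2\mu s}$ gives \eqref{key}. The solution is
again measurable and bounded on bounded intervals, so the rest of the proof of
Theorem~\ref{main} applies without change.\hfill$\Box$
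\end{pf}

\begin{thebibliography}{11}

\bibitem{henry}
D.~Henry, Linear autonomous neutral functional differential equations,
J. Differential Equations 15 (1974) 106--128.

\bibitem{avellarhale}
C.~E.~Avellar, J.~K.~Hale, On the zeros of exponential polynomials,
J. Math. Anal. Appl. 73 (1980) 434--452.

\bibitem{halelunel}
J.~K.~Hale, S.~M.~Verduyn Lunel, Introduction to Functional Differential
Equations, Springer, New York, 1993.

\bibitem{carvalho}
L.~A.~V.~Carvalho, On quadratic Liapunov functionals for linear difference
equations, Linear Algebra Appl. 240 (1996) 41--64.

\bibitem{damak}
S.~Damak, M.~Di Loreto, W.~Lombardi, V.~Andrieu, Stability analysis for a class of
linear systems governed by difference equations, arXiv:1312.7210 (2013).

\bibitem{damak2014}
S.~Damak, M.~Di Loreto, W.~Lombardi, V.~Andrieu, Exponential $L_2$-stability for a
class of linear systems governed by continuous-time difference equations,
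Automatica 50 (2014) 3299--3303.

\bibitem{cms}
Y.~Chitour, G.~Mazanti, M.~Sigalotti, Stability of non-autonomous difference
equations with applications to transport and wave propagation on networks,
Netw. Heterog. Media 11 (2016) 563--601; arXiv:1504.01116.

\bibitem{bflp}
L.~Baratchart, S.~Fueyo, G.~Lebeau, J.-B.~Pomet, Sufficient stability conditions
for time-varying networks of telegrapher's equations or difference-delay equations,
SIAM J. Math. Anal. 53 (2021) 1831--1856; arXiv:1911.13003.

\bibitem{desoer}
C.~A.~Desoer, M.~Vidyasagar, Feedback Systems: Input-Output Properties,
Academic Press, New York, 1975.

\bibitem{braun}
A.~Braun, J.~Auriol, L.~Brivadis, A spectral exponential stability criterion for
integral difference equations and delay differential equations in various state
spaces, arXiv:2512.13195 (2025).

\bibitem{hinamoto}
T.~Hinamoto, 2-D Lyapunov equation and filter design based on the
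Fornasini--Marchesini second model, IEEE Trans. Circuits Syst. I 40 (1993)
102--110.

\end{thebibliography}

\end{document}
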